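# Spanning Star Forests and Dominating Sets in Graphs of Large Minimum Degree: The Second-Order Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest spanning star forest of an $n$-vertex graph has $n-\gamma$ edges, where $\gamma$ is the domination number. If the minimum degree is at least $\delta$, then the greedy algorithm and randomized rounding both give $\gamma\le(\ln\delta+O(1))\,n/\delta$, a bound that dates from the 1970s. Random graphs show only that $(\ln\delta-2\ln\ln\delta-O(1))\,n/\delta$ vertices can be necessary.

We determine the order of the second term. For an absolute constant $c>0$ and all sufficiently large $\delta$, every graph of minimum degree at least $\delta$ has a total dominating set of size at most $(\ln\delta-c\ln\ln\delta)\,n/\delta$. Such a set can be found in randomized polynomial time. The bound is best possible up to the value of $c$. It yields the corresponding bound for unweighted spanning star forests, and the same improvement for covering a finite abelian group by translates of a large set.

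## 1 Introduction

A *spanning star forest* of a graph is a family of vertex-disjoint stars that together contain every vertex. A *dominating set* is a set of vertices that contains, or is adjacent to, every vertex. The possible sets of star centers are exactly the dominating sets. Maximizing the number of edges in the forest is therefore the same as computing the domination number $\gamma$.

Chen, Engelberg, Nguyen, Raghavendra, Rudra and Singh [10] obtained a $0.71$-approximation for the unweighted problem, later improved to $193/240$ in [4]. They combined two tools. The first is a guarantee in terms of the minimum degree [16]. The second is a non-linear rounding of a fractional dominating set, in which a vertex of suitably scaled value $y$ becomes a center with probability $1-e^{-y}$. When the fractional optimum $OPT_f$ is $o(n)$, this rounding produces $(\ln(n/OPT_f)+1+o(1))\,OPT_f$ centers. As they observed, this is nearly the same as Slavík's bound for the greedy algorithm [19].

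For a graph of minimum degree $\delta$ and the uniform fractional solution, both methods lead to the classical bound of Arnautov [3], Payan [17] and Lovász [14]:
$$\gamma\le\frac{1+\ln(\delta+1)}{\delta+1}\,n .$$
The leading term is optimal [1, 2]. The bound has been refined several times, for example in [6, 8, 11]. To the best of our knowledge, the published refinements all give $(\ln\delta+O(1))\,n/\delta$ for large $\delta$. Random graphs have dominating sets that are smaller by a term of order $(n/\delta)\ln\ln\delta$. This raises the question of whether some graphs really need as many centers as the rounding uses.

A similar gap is known for set cover with sets of size at most $k$. The algorithms of Fürer and Yu [12] and of Gupta, Lee and Li [13] improve the greedy ratio $H_k$ by bounded amounts, while Trevisan's hardness bound is $\ln k-O(\ln\ln k)$ [20].

### 1.1 Our Results and Techniques

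We prove that the saving seen in random graphs occurs in every graph, up to a constant factor. For all sufficiently large $\delta$,
$$\frac{\ln\delta-2\ln\ln\delta-1}{\delta}\;\le\;\sup_G\frac{\gamma(G)}{|V(G)|}\;\le\;\frac{\ln\delta-10^{-5}\ln\ln\delta}{\delta},$$
where $G$ ranges over graphs of minimum degree at least $\delta$. The upper bound is the new result (Theorem 1). It holds even for total domination, and a randomized polynomial time algorithm achieves it. The lower bound is the standard random construction (Theorem 2).

These results are asymptotic, and the required value of $\delta$ is very large. They concern unweighted undirected graphs. We do not claim a corresponding bound for general set cover.

The algorithm first takes a uniform sample that stops somewhat short of dominating the graph. It then applies the rounding of [10] to the remaining vertices, with probabilities chosen by a convex program, and finishes greedily. Vertices that the greedy step often fails to handle receive a larger penalty in the program, and the rounding is tried again.

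The greedy step fails when it leaves a large *sparse* set, that is, a set with few vertices in every neighborhood. Here we use the fact that a vertex is both an element to be covered and a set that covers. Groups of vertices with strongly overlapping neighborhoods are covered unusually quickly, so they can be set aside. The other vertices, viewed as sets, are then nearly disjoint. This forces every sparse set into a small *container*, determined by a few of its members. Containers were introduced in [5, 18]. Our construction follows the hard-core model approach of Campos and Samotij [9], and we prove the version that we need.

There are too many containers for a direct union bound. To get around this, we show that if the algorithm keeps failing, then the dual of the convex program gives almost the same weight to almost every neighborhood. Vertices drawn from such a dual survive the initial sample almost independently. A counting argument shows that they cannot concentrate in the containers.

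## 2 Preliminaries

Graphs are finite and undirected, and loops are allowed. We write $N(v)$ for the set of neighbors of $v$, which contains $v$ only if $v$ has a loop. The degree of $v$ is $|N(v)|$. For a set or sequence $X$, the union of the neighborhoods of its members is $N(X)$. A set $D$ *covers* the vertices of $N(D)$, and it is a *total dominating set* if $N(D)=V$. Every total dominating set is a dominating set.

Throughout, $G=(V,E)$ has $n$ vertices and minimum degree at least $\delta$. We assume that $\delta$ exceeds a sufficiently large absolute constant, and $o(1)$ refers to $\delta\to\infty$. Set
$$\tau=\frac n\delta,\qquad t=\ln\delta,\qquad L=\lfloor t^{1/10000}\rfloor,\qquad \ell=\ln L .$$
Then $L^{10000}\le t\le 2L^{10000}$. The other parameters, which we have not optimized, are
$$s=L^{6000},\quad a=t-s,\quad \varepsilon=L^{-9997},\quad \eta=\frac{2\ell}{s},\quad m=L^{-7500}\tau,\quad b=L^{-4400}\tau .$$

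If the input graph has $n_0$ vertices, we let $G$ be the disjoint union of $2\delta L^{10000}n_0$ copies of it. A total dominating set of $G$ gives one of no greater density in some copy. With this choice, $m$ and $b$ are even integers larger than $\delta$, and the maximum degree $\Delta$ satisfies
$$\Delta^2/n\le 1/\delta. \tag{1}$$

For a vector $z$ indexed by vertices, let $z(S)=\sum_{v\in S}z_v$. A *packing* is a vector $z\ge0$ with $z(N(u))\le1$ for all $u$. Since adjacency is symmetric,
$$\sum_u y_u\,z(N(u))=\sum_v z_v\,y(N(v))\qquad\text{for all vectors } y,z. \tag{2}$$
In particular, a packing satisfies $\delta z(V)\le\sum_u z(N(u))\le n$, so $z(V)\le\tau$.

A set of vertices is *sparse* if it has fewer than $L$ members in every neighborhood. A sparse set has at most $L\tau$ members. A set is *thin* if it has at most $L^{-102}e^s\tau$ members.

## 3 A Rounding Algorithm

Let $P$ be a sequence of $\lceil a\tau\rceil$ independent uniform vertices, and let $U=V\setminus N(P)$. Every vertex lies in $U$ with probability at most $e^{-a}=e^s/\delta$.

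For $C\subseteq U$, define the penalty $\theta_v=1$ if $v\in C$, and $\theta_v=1/L$ otherwise. Consider the convex program
$$\Psi(C)=\min_{y\in\mathbb R_{\ge0}^V}\Big(y(V)+\sum_{v\in U}\theta_v\,e^{-y(N(v))}\Big).$$
Fix a minimizer $y^C$. Define $z^C_v=\theta_ve^{-y^C(N(v))}$ for $v\in U$, and $z^C_v=0$ elsewhere.

**Lemma 1.** *The vector $z=z^C$ is a packing, and*
$$\Psi(C)=\sum_{v\in U}z_v\Big(1+\ln\frac{\theta_v}{z_v}\Big). \tag{3}$$
*Moreover, for every $C'\subseteq U$,*
$$\Psi(C')\ge\Psi(C)+\ell\,\big(z(C')-z(C)\big). \tag{4}$$

*Proof.* Write $y=y^C$. The optimality conditions say that $z(N(u))\le1$, with equality if $y_u>0$. By (2),
$$y(V)=\sum_vz_v\,y(N(v))=\sum_{v\in U}z_v\ln(\theta_v/z_v),$$
which gives (3).

Let $\theta'$ be the penalties for $C'$. By convexity, $\theta'_ve^{-x}\ge z_v(1+\ln(\theta'_v/z_v))-z_vx$ for all $x$. Substitute $x=y^{C'}(N(v))$ and sum over $U$. The subtracted terms total at most $y^{C'}(V)$, by (2). Hence $\Psi(C')\ge\sum_{v\in U} z_v(1+\ln(\theta'_v/z_v))$, which is (4). ∎

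The following procedure covers $U$.

> **FINISH$(C)$.**
> 1. Select each vertex $u$ independently with probability $1-e^{-y^C_u}$. Let $R$ be the part of $U$ left uncovered, and set $I=R\setminus C$.
> 2. While some vertex has at least $L$ neighbors in $I$, select it and delete those neighbors from $I$.
> 3. Select one neighbor of each vertex in $I\cup(R\cap C)$.

From now on, $I$ denotes the sparse set left at the end of Step 2. We have $\Pr[v\in R]=z^C_v/\theta_v\le Lz^C_v$. Step 2 therefore selects at most $\mathbb E|R|/L\le\tau$ vertices in expectation, and
$$\mathbb E\,|\text{FINISH}(C)|\le\Psi(C)+\tau+\mathbb E|I|,\qquad \mathbb E\,|\text{FINISH}(U)|\le\Psi(U). \tag{5}$$

> **PENALTY-ALG.**
> 1. Sample $P$, and run FINISH$(U)$ independently $n^2$ times.
> 2. Set $C=\emptyset$ and perform $L$ rounds of the following.
>    - Run FINISH$(C)$ independently $n^2$ times.
>    - Let $C^+$ consist of the vertices that belong to $I$ in at least a $\frac32e^{-s}$ fraction of these runs. Replace $C$ by $C\cup C^+$.
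> 3. Output $P$ together with the smallest cover of $U$ that was found.

We describe the algorithm with exact minimizers. It suffices to solve the convex programs to inverse polynomial accuracy and to scale $z$ down by a factor $1+o(1)$ so that it is a packing. This changes (3)–(5) by $o(1)$, and the bounds on individual survival probabilities by factors $1+o(1)$. The estimates below have room for both changes.

**Theorem 1.** *There is an absolute constant $\delta_0$ such that the following holds for $\delta\ge\delta_0$. Every $n$-vertex graph of minimum degree at least $\delta$ has a total dominating set of size at most*
$$\big(\ln\delta-10^{-5}\ln\ln\delta\big)\,\frac n\delta .$$
*PENALTY-ALG finds such a set in polynomial time with probability at least $1/3$.*

We prove the theorem in Sections 4 and 5.

### 3.1 Application to Star Forests and to Covering by Translates

Make the vertices of a dominating set centers, and attach every other vertex to an adjacent center. This gives the first consequence.

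**Corollary 1.** *For $\delta\ge\delta_0$, an $n$-vertex graph of minimum degree at least $\delta$ has a spanning star forest with at least $n-(\ln\delta-10^{-5}\ln\ln\delta)\,n/\delta$ edges. It can be found in randomized polynomial time.*

A simple $\delta$-regular graph has $OPT_f=n/(\delta+1)$. On regular graphs of large degree, Theorem 1 therefore improves the approximation ratio of [10] for unweighted dominating set to
$$\ln\frac{n}{OPT_f}-\Omega\Big(\ln\ln\frac n{OPT_f}\Big).$$

The greedy bound for covering a finite group $A$ by translates of a $k$-element set is $H_k|A|/k$ (see [7, 15]). For abelian groups we obtain the following improvement.

**Corollary 2.** *Let $S$ be a subset of a finite abelian group $A$ with $|S|=k\ge\delta_0$. Then $A$ is a union of at most $(\ln k-10^{-5}\ln\ln k)\,|A|/k$ translates of $S$.*

*Proof.* Join $u$ and $v$ whenever $u+v\in S$, allowing loops. Then $N(u)=S-u$, and Theorem 1 applies. ∎

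## 4 Containers for Sparse Sets

We first set aside the vertices whose neighborhoods overlap too much.

**Lemma 2.** *There is a set $V_0\subseteq V$, depending only on $G$, whose vertices have degree at most $2\delta$ and which has the following properties.*

*(a) For $\mathbf x=(x_1,\dots,x_j)\in V_0^j$, let $W_{\mathbf x}=V_0\cap N(x_1)\cap\dots\cap N(x_j)$. For $1\le j\le L$,*
$$S_j:=\sum_{\mathbf x\in V_0^j}|W_{\mathbf x}|^2\le4n\delta^{j+1}(2\varepsilon)^{j-1}.$$

*(b) With probability at least $3/4$, the sample $P$ is* typical, *in the following sense. We have $|U|\le12e^s\tau$, and $U\setminus V_0$ is the union of a thin set and a set that can be covered by at most $\tau/L$ vertices.*

*Proof.* Put $K=L^2$. Call a set $W$ *crowded* if it lies in one neighborhood, has size at least $\delta e^{-K}$, and satisfies
$$\sigma:=\frac1{|W|^2}\sum_{u,u'\in W}|N(u)\cap N(u')|>\varepsilon\delta .$$
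Begin with the vertices of degree at most $2\delta$. As long as the remaining vertices contain a crowded set $W$, define $f_x=|N(x)\cap W|/|W|$ for $x\in V$, and remove the *piece*
$$W'=\{u\in W: f(N(u))\ge3\sigma/4\}.$$
Both $\sum_xf_x^2$ and the average of $f(N(u))$ over $u\in W$ equal $\sigma$. Since $f(N(u))\le2\delta$, we have $|W'|\ge\varepsilon|W|/8$. Thus at most $8\tau e^K/\varepsilon$ pieces are removed. Let $V_0$ be the set that remains.

(a) The degree bound gives $S_1\le4n\delta^2$, as well as $|W_{\mathbf x}|\le 2\delta$ and $\sum_{\mathbf x\in V_0^j}|W_{\mathbf x}|\le n(2\delta)^j$. No $W_{\mathbf x}$ is crowded. Treating those of size below $\delta e^{-K}$ separately, we get
$$S_{j+1}\le\sum_{\mathbf x\in V_0^j}\ \sum_{u,u'\in W_{\mathbf x}}|N(u)\cap N(u')|\le\varepsilon\delta S_j+2\delta^2e^{-K}\,n(2\delta)^j .$$
Since $e^{-K}\le\varepsilon^L$, the claim follows by induction.

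(b) Fix a piece $W'$ with its vector $f$. Let $\bar f=f(V)/n$ and
$$Z=\prod_{x\in P}\frac{1-f_x/4}{1-\bar f/4}.$$
Then $\mathbb EZ=1$. Call the piece *exceptional* if $Z>e^{2K}$. The expected number of exceptional pieces is at most $8\tau e^{-K}/\varepsilon$, and each can be covered by one vertex.

Let $u\in W'$. The inequality $(1-f_x/4)^{-1}\le1+f_x/4+f_x^2/8$ gives
$$\frac1n\sum_{x\notin N(u)}\frac1{1-f_x/4}\le1-\frac\delta n+\frac{\bar f}4-\frac{3\sigma}{16n}+\frac{\sigma}{8n}\le\exp\Big(\frac{\bar f}4-\frac{1+\varepsilon/16}\tau\Big).$$
The entries of $P$ are independent, so
$$\mathbb E\big[\mathbf 1_{u\in U}/Z\big]\le e^{-a-a\varepsilon/16}\le e^{-a-3K}.$$
Hence the probability that $u\in U$ and its piece is not exceptional is at most $e^{-a-K}$. A vertex of degree above $2\delta$ lies in $U$ with probability at most $e^{-2a}\le e^{-a-K}$.

It follows that, in expectation, at most $e^{s-K}\tau$ vertices of $U\setminus V_0$ lie outside exceptional pieces. Also $\mathbb E|U|\le e^s\tau$. Apply Markov's inequality with factor $12$ to these two quantities and to the number of exceptional pieces. This proves (b), since $e^{K}$ exceeds every fixed power of $L$. ∎

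**Lemma 3.** *There is a map $\Gamma$ from subsets of $V_0$ to subsets of $V_0$, depending only on $G$, with the following property. Every sparse set $I\subseteq V_0$ has a subset $F$ of size at most $m/2$ such that $I\subseteq\Gamma(F)$ and*
$$\sum_{v\in\Gamma(F)}|N(v)\cap V_0|\le4L^{-400}n\delta . \tag{6}$$

We call $F$ the *fingerprint* of $I$, and $\Gamma(F)$ its *container*.

*Proof.* Let $M=L^{400}$, $\alpha=L^{-1603}$ and $p=L^{-9194}/\delta$. For disjoint sets $F,H\subseteq V_0$, define
$$\Phi(F,H)=\sum_{J\subseteq H:\ F\cup J\text{ sparse}}p^{|J|}.$$
Fix an order on $V_0$, and start with $F=\emptyset$ and $H=V_0$. While some $v\in H$ satisfies
$$\Phi(F\cup\{v\},H\setminus\{v\})<(1-\alpha)\,\Phi(F,H),$$
remove the first such $v$ from $H$, and add it to $F$ if $v\in I$.

Throughout this process $F\subseteq I\subseteq F\cup H$. The process can be replayed from the final $F$ alone, so we may define $\Gamma(F)=F\cup H$.

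The value of $\Phi$ starts at no more than $e^{pn}$, never increases, and is always at least $1$. Each addition to $F$ multiplies it by at most $1-\alpha$. Therefore
$$|F|\le pn/\alpha=L^{-7591}\tau\le m/2 .$$

Let $A=\{u\in V_0:|N(u)\cap H|\ge\delta/M\}$. If $|A|\le n/M$, the left side of (6) is at most $2\delta|F|+2\delta|A|+n\delta/M\le4n\delta/M$, as required. We show that $|A|>n/M$ is impossible.

Draw $J$ from the sets counted by $\Phi(F,H)$, with probability proportional to $p^{|J|}$. By the stopping condition, every $v\in H$ belongs to $J$ with probability at least $(1-\alpha)p$. Conditioned on the status of any other vertices, this probability is at most $p$, because subsets of sparse sets are sparse. Let $H_p$ contain each vertex of $H$ independently with probability $p$. By revealing vertices one at a time, we can couple the two sets so that
$$J\subseteq H_p,\qquad\mathbb E|H_p\setminus J|\le\alpha pn .$$

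Independently, choose $u\in A$ uniformly, and let $e$ be a uniform $L$-element subset of $N(u)\cap H$. Define the following functions of $H_p$:
$$Y=p^{-L}\Pr_e[e\subseteq H_p],\qquad Y_v=p^{-L}\Pr_e[v\in e\subseteq H_p].$$
Then $\mathbb EY=1$. Since $J$ is sparse, it contains no choice of $e$. Hence $Y\le\sum_{v\in H_p\setminus J}Y_v$, and the Cauchy–Schwarz inequality gives
$$1\le\alpha pn\cdot\mathbb E\sum_vY_v^2 . \tag{7}$$

If $|A|>n/M$, then $j$ distinct vertices $x_1,\dots,x_j$ all belong to $e$ with probability at most $(M/n)\,|W_{\mathbf x}|\,(LM/\delta)^j$. Let $e'$ be an independent copy of $e$. A set of size $j$ has at least $j$ orderings, so Lemma 2(a) yields
$$\begin{aligned}
\mathbb E\sum_vY_v^2&=\mathbb E\big[\,|e\cap e'|\,p^{-|e\cap e'|}\big]\le\sum_{j=1}^Lp^{-j}\Big(\frac Mn\Big)^2\Big(\frac{LM}\delta\Big)^{2j}S_j\\
&\le\frac{4L^2M^4}{pn}\sum_{j\ge1}\Big(\frac{2\varepsilon L^2M^2}{p\delta}\Big)^{j-1}\le\frac{8L^2M^4}{pn}.
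\end{aligned}$$
The last step holds because the ratio of the geometric series is $2/L$. Now (7) gives $1\le8\alpha L^2M^4=8/L$, a contradiction. ∎

## 5 Analysis of PENALTY-ALG

In a round with current set $C$, let $\pi_v$ be the probability that $v\in I$ in a run of FINISH$(C)$. Then $\pi_v\le Lz^C_v$, and $\pi_v=0$ on $C$. Call the round *accurate* if
$$\{v:\pi_v\ge2e^{-s}\}\subseteq C^+\subseteq\{v:\pi_v\ge e^{-s}\}.$$
Since $e^s\le n$, the Chernoff bound shows that all rounds are accurate with probability $1-o(1)$.

Let $\mathcal E$ be the event that the following three conditions hold.

- The sample $P$ is typical.
- All rounds are accurate.
- Every set $C$ on which FINISH is called, including $C=U$, satisfies $\mathbb E|\text{FINISH}(C)|>(s-\ell/2)\tau$.

In the last condition, the expectation is over one fresh run with $U$ and $C$ fixed. Our goal is to prove that $\Pr[\mathcal E]<1/4$. We write $\ln^+x=\max(0,\ln x)$.

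**Lemma 4.** *On $\mathcal E$, every $C\subseteq U$ satisfies $y^C(V)\le2s\tau$ and*
$$z^C(V)\ge(1-\eta)\tau,\qquad\sum_{v\in U}z^C_v\ln^+(e^sz^C_v)\le2\ell\tau . \tag{8}$$
*Moreover, some round begins with a set $C$ for which $z^C(C)\ge\tau/4$.*

*Proof.* Taking $y_u=(s-\ell)/\delta$ for all $u$ shows that $\Psi(\emptyset)\le(s-\ell+12)\tau$. By (4),
$$\Psi(C)\le\Psi(\emptyset)+\ell\,z^C(C). \tag{9}$$
In particular, $y^C(V)\le\Psi(C)\le2s\tau$.

By (4) and (5), we also have $\Psi(C)\ge\Psi(U)-\ell\tau\ge(s-3\ell/2)\tau$. Write $z=z^C$. Substituting (3) and using $\theta_v\le1$, we obtain
$$\sum_{v\in U}z_v\ln(e^sz_v)+s\,(\tau-z(V))\le(3\ell/2+1)\tau .$$
Each term of the sum is at least $-e^{-s-1}$, so the negative terms total at least $-5\tau$. Both parts of (8) follow.

Suppose that a round begins with $z^C(C)<\tau/4$. Then (9) gives $\Psi(C)\le(s-3\ell/4+12)\tau$, and (5) gives
$$\pi(U)=\mathbb E|I|\ge(\ell/4-13)\tau .$$
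By accuracy, $\pi(U\setminus C^+)\le24\tau$. Thus $\pi(C^+)\ge\tau$ and $z^C(C^+)\ge\tau/L$. By (4), the round increases $\Psi$ by at least $\ell\tau/L$. After $\lceil L/4\rceil$ such rounds, (9) forces $z^C(C)\ge\tau/4$. ∎

On $\mathcal E$, let $C^*$ be the first of the algorithm's sets $C$ in Step 2 that has $z^C(C)\ge\tau/4$, and write $z^*=z^{C^*}$. We next show that almost all of $C^*\cap V_0$ lies in a few containers. The vertices that specify these containers can be chosen with almost disjoint neighborhoods, and with no particular choice being too likely.

**Lemma 5.** *Fix an outcome in $\mathcal E$. There is a random sequence $X$ of vertices of $U\cap V_0$, consisting of at most $L^{210}$ blocks of length $m$, such that the entries of each block form a sparse set. If $h$ is its length and $\Gamma_X$ is the union of the containers of its blocks, then:*

*(a) $(C^*\cap V_0)\setminus\Gamma_X$ is a union of at most $2L$ thin sets;*

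*(b) $|N(X)|\ge(1-L^{-7185})\,\delta h$;*

*(c) every fixed sequence $x$ of length $h$ satisfies $\Pr[X=x]\le(3L^{206}e^{-s}/\tau)^h$.*

*Proof.* The set $C^*$ is the union of the sets $C^+$ from fewer than $L$ rounds. We process these rounds in order. Consider one of them, with data $C$, $C^+$, $y=y^C$, $z=z^C$ and $\pi$.

The vertices with $z_v>L^{102}e^{-s}$ form a thin set, because $z(V)\le\tau$. Let $D$ consist of the other vertices of $C^+\cap V_0$ that are not in the container of an earlier block. While $D$ is not thin, we produce a new block with entries in $D$ whose container $\Gamma$ satisfies
$$z(\Gamma\cap D)\ge L^{-209}\tau . \tag{10}$$
This can happen at most $L^{209}$ times per round. That gives (a) and the bound on the number of blocks.

*Sampling a block.* In a fresh run of FINISH$(C)$, accuracy gives $\mathbb E|I\cap D|\ge e^{-s}|D|>L^{-102}\tau$. Since $|I|\le L\tau$, the event $|I\cap D|\ge L^{-103}\tau$ has probability at least $L^{-104}$. Condition on this event, and draw $x_1,\dots,x_m$ independently and uniformly from $I\cap D$.

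Let $k_u$ be the number of indices $i$ with $x_i\in N(u)$. Put $\mu=L^{104}m/\tau=L^{-7396}$. Since $I$ is sparse, $\mathbb Ek_u\le\mu$ and $\mathbb E\binom{k_u}2\le\mu^2/2$.

Let $X'$ be the sequence of all earlier blocks, so that $|N(X')|\le2\delta L^{210}m$. Then
$$\mathbb E\sum_uy_u\binom{k_u}2\le s\tau\mu^2\le\frac m4$$
and
$$\mathbb E\Big[\sum_u\binom{k_u}2+\sum_{u\in N(X')}k_u\Big]\le n\mu^2+2\delta L^{210}m\mu\le\frac{L^{-7185}\delta m}4 .$$
With probability at least $1/2$, we therefore have both
$$\sum_uy_u\binom{k_u}2\le m,\qquad\sum_u\binom{k_u}2+\sum_{u\in N(X')}k_u\le L^{-7185}\delta m . \tag{11}$$
Condition on (11) as well. Since $\sum_uk_u\ge\delta m$ and $\mathbf 1_{k_u\ge1}\ge k_u-\binom{k_u}2$, the block adds at least $(1-L^{-7185})\delta m$ vertices to $N(X')$. This gives (b).

*The probability of a given block.* Fix a sequence $x\in D^m$ satisfying (11). The set $D$ is disjoint from $C$. Before any conditioning, the probability that all entries of $x$ lie in $R$ is thus
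$$e^{-y(N(x))}\le e^m\prod_ie^{-y(N(x_i))}=e^m\prod_iLz_{x_i}.$$
After the two conditionings, the probability of drawing $x$ is at most
$$2L^{104}\,e^m\prod_{i=1}^m\frac{L^{104}z_{x_i}}\tau . \tag{12}$$

*The container of the block.* We sum (12) over the blocks that violate (10). There are at most $2^m$ choices for a set of $j\le m/2$ positions whose entries form the fingerprint. Summing $z_{x_i}/\tau$ over the entry at such a position gives at most $1$. These entries determine the container $\Gamma$. Every other entry lies in $\Gamma\cap D$, so summing over it gives at most $L^{-209}$. The probability that (10) fails is therefore at most
$$2L^{104}\,(2eL^{104})^m\,L^{-209m/2}<\tfrac12 .$$

Finally, condition on (10). This multiplies (12) by at most $2$. We have $4L^{104}e^m\le3^m$, and $z_v\le L^{102}e^{-s}$ on $D$. So, given the earlier blocks, any fixed block has probability at most $(3L^{206}e^{-s}/\tau)^m$. Multiplying over the blocks proves (c). ∎

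Inequality (6) limits only the part of a container that has many neighbors in $V_0$. The next lemma shows that this part carries substantial weight.

**Lemma 6.** *Suppose that $\Pr[\mathcal E]\ge1/4$. Run the algorithm conditioned on $\mathcal E$, and then draw $X$ as in Lemma 5. There is a fixed set $B\subseteq V$ such that $|\Gamma_X\setminus B|\le L^{-50}n$ always holds, and*
$$\Pr\big[z^*(\Gamma_X\setminus B)\ge\tau/9\ \big|\ \mathcal E\big]\ge1/2 .$$

*Proof.* Define $w_v=z^*_v$ if $v\in V_0$ and $z^*_v\le L^{100}e^{-s}$, and $w_v=0$ otherwise.

By (8), the vertices with $z^*_v>L^{100}e^{-s}$ have total $z^*$-weight at most $\tau/50$. Among the other vertices, a thin set has weight at most $\tau/L^2$. A set covered by $\tau/L$ vertices has weight at most $\tau/L$, because $z^*$ is a packing. Lemma 2(b) now gives
$$z^*(V)-w(V)\le\big(\tfrac1{50}+o(1)\big)\tau . \tag{13}$$
Together with $z^*(C^*)\ge\tau/4$ and Lemma 5(a), this implies $w(\Gamma_X)\ge\tau/5$.

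Let $\bar z=\mathbb E[z^*\mid\mathcal E]$ and $\bar w=\mathbb E[w\mid\mathcal E]$. Both are packings. The vector $\bar w$ is supported on $V_0$, and
$$\bar w_v\le L^{100}e^{-s}\cdot4\Pr[v\in U]\le4L^{100}/\delta .$$
Define $B=\{v:\bar w(N(v))<1/2\}$. A vertex outside $B$ has at least $\delta/(8L^{100})$ neighbors in $V_0$. By (6), a container has at most $32L^{-300}n$ such vertices. Hence $|\Gamma_X\setminus B|\le32L^{-90}n\le L^{-50}n$.

It remains to bound the weight of $B$. By (8), $\sum_v(1-\bar z(N(v)))\le\eta n$. Using (2) and (13), we obtain
$$\begin{aligned}
\tfrac12\bar w(B)&\le\sum_v\bar w_v\big(1-\bar w(N(v))\big)\\
&=\sum_v\bar w_v\big(1-\bar z(N(v))\big)+\sum_u(\bar z_u-\bar w_u)\,\bar w(N(u))\\
&\le4L^{100}\eta\tau+\big(\tfrac1{50}+o(1)\big)\tau .
\end{aligned}$$
Thus $\bar w(B)\le\tau/24$. With conditional probability at least $1/2$ we have $w(B)\le\tau/12$. In that case $z^*(\Gamma_X\setminus B)\ge\tau/5-\tau/12>\tau/9$. ∎

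**Lemma 7.** $\Pr[\mathcal E]<1/4$.

*Proof.* Suppose otherwise, and fix $B$ as in Lemma 6. Run the algorithm. If $\mathcal E$ occurs, draw $X$, and then draw a sequence $Q=(q_1,\dots,q_b)$ of independent vertices with distribution $z^*/z^*(V)$. Let $h$ be the length of $X$, so that $h\le L^{-7290}\tau$.

Call this experiment *successful* if $\mathcal E$ occurs and the following three conditions hold.

1. We have $|\Gamma_X\setminus B|\le L^{-50}n$, and at least $b/10$ entries of $Q$ lie in $\Gamma_X\setminus B$.
2. We have $\sum_i\ln^+(e^sz^*_{q_i})\le3\ell b$.
3. The fraction $\phi$ of vertices outside $N(X)\cup N(Q)$ is at most $\exp\big(-(b+h-b/t)/\tau\big)$.

We bound the probability of success in two ways.

*Success has probability at least $1/8-o(1)$.* With probability at least $1/8$, the event $\mathcal E$ occurs and $z^*(\Gamma_X\setminus B)\ge\tau/9$. Fix such an outcome, including $X$. Conditions 1 and 2 then hold with probability $1-o(1)$ by Chebyshev's inequality. For condition 2, each summand lies in $[0,s]$ and has mean at most $2\ell/(1-\eta)$ by (8), while $b\ge\delta$.

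For condition 3, put
$$\rho=\frac b\tau,\qquad\nu=\frac{|N(X)|}n,\qquad\omega_u=\frac{\tau\,z^*(N(u))}{z^*(V)} .$$
We have $\nu\le2h/\tau\le\rho$. The numbers $\omega_u$ have average at least $1$, and they lie in $[0,1+2\eta]$ by (8). It follows that
$$\sum_{u\notin N(X)}(1-\omega_u)\le\sum_{u\in N(X)}(\omega_u-1)\le2\eta\nu n$$
and
$$\sum_u(1-\omega_u)^2\le\sum_u|1-\omega_u|\le4\eta n .$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E\phi\le\frac1n\sum_{u\notin N(X)}e^{-\rho\omega_u}\le e^{-\rho}\big(1-\nu+2\eta\rho\nu+4\eta\rho^2\big)\le e^{-\rho-\nu+6\eta\rho^2}.$$

Changing one entry of $Q$ changes $\phi$ by at most $\Delta/n$. By the Efron–Stein inequality and (1), the variance of $\phi$ is at most $b\Delta^2/n^2\le1/\delta$. Since $1/(\eta\rho^2)$ is polylogarithmic in $\delta$, we have $\phi\le e^{-\rho-\nu+7\eta\rho^2}$ with probability $1-o(1)$. This implies condition 3, by Lemma 5(b) and the estimate
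$$t\,\big(L^{-7185}h+7\eta\rho b\big)\le\big(2L^{-75}+28\ell L^{-400}\big)\,b\le b .$$

*Success has probability $o(1)$.* Conditions 1 and 3 depend only on the pair of sequences, because $B$ and the container map are fixed. Fix a pair $(x,q)$ satisfying them, where $x$ has length $h$.

The experiment can produce this pair only if all its entries lie in $U$, that is, only if $P$ avoids $N(x)\cup N(q)$. By condition 3, this has probability at most
$$e^{-a(b+h)+b}.$$
Given any outcome of the algorithm in $\mathcal E$, Lemma 5(c) bounds the probability that $X=x$ by
$$(3L^{206}e^{-s}/\tau)^h\le e^b\,(e^{-s}/\tau)^h .$$
Given $X=x$ as well, the probability that $Q=q$ and condition 2 holds is at most
$$(2e^{-s}/\tau)^b\,L^{3b}.$$
Multiply these three bounds and use $e^{-a-s}/\tau=1/n$. The probability of success with the pair $(x,q)$ is at most $n^{-b-h}(2e^2L^3)^b$.

For each $h$, there are at most $n^h$ choices of $x$. For each $x$, condition 1 leaves at most $2^bn^b(L^{-50})^{b/10}$ choices of $q$. There are at most $L^{210}+1$ values of $h$. The total probability of success is therefore at most
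$$(L^{210}+1)\,(4e^2/L^2)^b=o(1),$$
which contradicts the first bound. ∎

*Proof of Theorem 1.* The sample is typical and all rounds are accurate with probability at least $3/4-o(1)$. By Lemma 7, with probability at least $1/2-o(1)$ the algorithm calls FINISH on a set $C$ with $\mathbb E|\text{FINISH}(C)|\le(s-\ell/2)\tau$.

By Markov's inequality, each run on such a set selects at most $(s-\ell/3)\tau$ vertices with probability at least $1/s$. The probability that such a set is encountered and all its $n^2$ runs fail is at most $(L+1)(1-1/s)^{n^2}=o(1)$.

So with probability at least $1/3$, the output has size at most
$$\lceil a\tau\rceil+(s-\ell/3)\tau\le(t-\ell/4)\tau\le\big(\ln\delta-10^{-5}\ln\ln\delta\big)\,\tau .$$
The algorithm solves $L+1$ convex programs and makes polynomially many calls to FINISH. The set $V_0$ and the containers appear only in the analysis. ∎

## 6 A Lower Bound

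For completeness, we give the standard first-moment argument (compare [1, 2]), keeping track of its second term.

**Theorem 2.** *For every sufficiently large integer $\delta$, there is a simple graph on $n=\delta^2$ vertices with minimum degree at least $\delta$ and*
$$\gamma\ge(\ln\delta-2\ln\ln\delta-1)\,\frac n\delta .$$

*Proof.* Include each edge independently with probability $p=(1+\delta^{-1/3})/\delta$. By the Chernoff bound, some degree is below $\delta$ with probability at most $n\exp(-\Omega(\delta^{1/3}))=o(1)$.

Let $t=\ln\delta$ and $d=\lfloor(t-2\ln t-1)\delta\rfloor$, and fix a set of $d$ vertices. Each other vertex has no neighbor in this set with probability
$$(1-p)^d=(e+o(1))\,t^2/\delta,$$
and these events are independent. The set is therefore dominating with probability at most $\exp(-(e-o(1))t^2\delta)$. There are at most $n^d\le\exp(2t^2\delta)$ such sets. Since $e>2$, with probability $1-o(1)$ none of them is dominating. ∎

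Theorems 1 and 2 show that the worst-case number of stars in an optimal spanning star forest is $(\ln\delta-\Theta(\ln\ln\delta))\,n/\delta$. The exact coefficient of $\ln\ln\delta$ remains open.

## References

1. N. Alon. Transversal numbers of uniform hypergraphs. *Graphs and Combinatorics*, 6, 1990.
2. N. Alon and N. Wormald. High degree graphs contain large-star factors. In *Fete of Combinatorics and Computer Science*, Springer, 2010.
3. V. I. Arnautov. Estimation of the exterior stability number of a graph by means of the minimal degree of the vertices. *Prikladnaya Matematika i Programmirovanie*, 11, 1974.
4. S. Athanassopoulos, I. Caragiannis, C. Kaklamanis, and M. Kyropoulou. An improved approximation bound for spanning star forest and color saving. In *MFCS*, 2009.
5. J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the AMS*, 28, 2015.
6. C. Biró, É. Czabarka, P. Dankelmann, and L. Székely. Remarks on the domination number of graphs. *Bulletin of the ICA*, 64, 2012.
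7. B. Bollobás, S. Janson, and O. Riordan. On covering by translates of a set. *Random Structures & Algorithms*, 38, 2011.
8. C. Bujtás and S. Klavžar. Improved upper bounds on the domination number of graphs with minimum degree at least five. *Graphs and Combinatorics*, 32, 2016.
9. M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv preprint, 2024.
10. N. Chen, R. Engelberg, C. T. Nguyen, P. Raghavendra, A. Rudra, and G. Singh. Improved approximation algorithms for the spanning star forest problem. In *APPROX*, 2007. Journal version in *Algorithmica*, 65(3):498–516, 2013.
11. W. E. Clark, B. Shekhtman, S. Suen, and D. C. Fisher. Upper bounds for the domination number of a graph. *Congressus Numerantium*, 132, 1998.
12. M. Fürer and H. Yu. Packing-based approximation algorithm for the $k$-set cover problem. In *ISAAC*, pages 484–493, 2011.
13. A. Gupta, E. Lee, and J. Li. A local search-based approach for set covering. arXiv:2211.04444, 2022.
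14. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4):383–390, 1975.
15. D. J. Newman. Complements of finite sets of integers. *Michigan Mathematical Journal*, 14, 1967.
16. C. T. Nguyen, J. Shen, M. Hou, L. Sheng, W. Miller, and L. Zhang. Approximating the spanning star forest problem and its applications to genomic sequence alignment. In *SODA*, pages 645–654, 2007.
17. C. Payan. Sur le nombre d'absorption d'un graphe simple. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17, 1975.
18. D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201, 2015.
19. P. Slavík. A tight analysis of the greedy algorithm for set cover. In *STOC*, pages 435–441, 1996.
20. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *STOC*, pages 453–461, 2001.
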